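\documentclass[oneside]{amsart}
\usepackage[lmargin=30mm,rmargin=30mm,bmargin=25mm,tmargin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,dsfont}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathds{E}}
\newcommand\p{\mathds{P}}
\newcommand\1{\mathds{1}}
\newcommand{\D}{\mathrm{d}}
\newcommand\var{\mathrm{Var}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\Pow{\mathrm{Pow}_{n,d}}
\newcommand\dtv{d_{\mathrm{TV}}}
\newcommand\negl{O(n^{-\infty})}
\newcommand\eps{\varepsilon}
\newcommand\mT{\mathcal{T}}
\newcommand\mQ{\mathcal{Q}}
\newcommand\mB{\mathcal{B}}
\newcommand\mP{\mathcal{P}}
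\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title[Detection thresholds in the Hermite method of moments]{Sharp detection thresholds for oscillating alternatives in the Hermite method of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error in the Gaussian approximation of the first $d$ Hermite moments of a normal sample is known to depend exponentially on $d$, and this has been read as a limit on what moment tests can detect. We compute the asymptotic power of the best test of $\mathcal N(0,1)$ based on these moments, for $n$ i.i.d.\ observations with $n^\delta\le d\le n^{1-\delta}$. The alternatives are sinusoidal perturbations of the density with a smooth, compactly supported envelope. Put $\omega=d/\sqrt{2\log(n/d)}$. If the frequency is asymptotic to $\nu\omega$ with $k-1<\nu<k$, then the critical amplitude is $n^{-1/2}(n/\omega)^{(k-1)/2}$, and the limiting power is given explicitly by the B-spline of order $k$. Thus the moments lose no power below the frequency $\omega$, and above it they lose power in discrete steps. We also find the minimax separation rate of moment tests over Sobolev balls of bounded, compactly supported perturbations. The constant is exact when the smoothness $s$ exceeds $1/2$ and $\omega=o(n^{2/(4s+1)})$.
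\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Comparing empirical and theoretical moments is one of the oldest ways of checking a statistical model. For the hypothesis that i.i.d.\ observations $X_1,\ldots,X_n$ are standard normal, the comparison is conveniently made through the Hermite polynomials $H_q$ (see~\cite{BM}), that is, through
\begin{equation}\label{eq:Sn}
\bm S_n\coloneqq\frac1{\sqrt n}\sum_{i=1}^n\bigg(H_1(X_i),\frac{H_2(X_i)}{\sqrt{2!}},\ldots,\frac{H_d(X_i)}{\sqrt{d!}}\bigg)^\top .
\end{equation}
This vector is an invertible affine function of the first $d$ sample moments. We call any test that depends on the data only through $\bm S_n$ a \emph{moment test}.

Basse-O'Connor and Kramer-Bang~\cite{BK1} proved that, under the null hypothesis, the convex distance between $\bm S_n$ and a standard Gaussian vector is at most $Cd^{3/4}2^{3d/2}n^{-1/2}$. They also proved that it is at least $cd^{-3/4}2^{3d/2}n^{-1/2}$ once $n$ is large enough in terms of $d\ge2$. Upper bounds for dependent data are given in~\cite{BK2}. They interpret these bounds as saying that the added sensitivity of high-order moments must be paid for with an exponentially large sample. The bounds, however, concern the null distribution only. A moment test need not be calibrated by a Gaussian limit, and so the underlying question remains: \emph{which deviations from normality can be detected from the first $d$ moments of $n$ observations?}

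We answer this question for oscillating perturbations of the normal density that are supported in a fixed interval. We assume that $d$ exceeds every power of $\log n$ and that $d\le n^{1-\delta}$, which is far outside the range where the upper bound of~\cite{BK1} is useful. The answer is governed by the frequency $\omega=d/\sqrt{2\log(n/d)}$ and by its integer multiples. For $d\ge n^\delta$, the amplitude at which a smoothly windowed sinusoid of frequency $\nu\omega$ becomes detectable is as follows.
\[
\begin{array}{c|c|c|c|c}
\text{frequency ratio} & 0<\nu<1 & 1<\nu<2 & 2<\nu<3 & k-1<\nu<k\\ \hline
\text{critical amplitude}\rule{0pt}{12pt} & n^{-1/2} & \omega^{-1/2} & n^{1/2}\omega^{-1} & n^{-1/2}(n/\omega)^{(k-1)/2}
\end{array}
\]
On each step we obtain the exact limiting power of the best moment test (Theorem~\ref{thm:main} and Corollary~\ref{cor:sine}). On the first step, it equals the power of the best test based on the whole sample. On the later steps, the critical alternatives are not contiguous to the null hypothesis for the whole sample, but they are for its moments. One consequence is that more data can be harmful: there are alternatives that $d$ moments detect from $d^2$ observations but not from $d^3$ observations. Another is the minimax separation rate of moment tests over Sobolev balls of perturbations (Corollary~\ref{cor:minimax}).

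The classical efficiency theory of the method of moments is linear: the information in finitely many moments is obtained by projecting the score onto polynomials~\cite{Kagan,Chamberlain}. Smooth tests with a growing number of components have been studied for the uniform law, for instance in~\cite{IL}, and the minimax theory for unrestricted tests is presented in~\cite{IS}. The results closest to our first step are the moment matching bounds of~\cite{KV,MMRS}, by which $d$ moments determine a law on an interval of length $L$ up to a Wasserstein error $O(L/d)$. The later steps have analogues in other models. In Gaussian latent-variable models with a low signal-to-noise ratio, a direction that first affects the $k$th moment tensor carries information of the order of the $k$th power of that ratio~\cite{BNR,BBE}. In fluorescence microscopy, $k$th cumulants of a fluctuating image are used to resolve detail beyond the band limit of the instrument~\cite{SOFI}. To our knowledge, the optimal power of tests based on a growing number of sample moments of normal data has not been determined before.

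\subsection{Gaussian approximation vs.\ information in the moments}
We first explain informally where the thresholds come from. If $\bm S_n$ behaved like a Gaussian vector with a shifted mean, then a perturbation would be seen through its projection onto $H_1,\ldots,H_d$. The squared coefficients of $e^{itx}$ in the orthonormal Hermite basis form the Poisson law with mean $t^2$, so this projection captures frequencies up to about $\sqrt d$.

The projection is taken in $L^2$ of the Gaussian measure, and so it penalises the size of a polynomial at points which the sample never visits. In fact, all but roughly $d$ observations lie in $[-L,L]$, where $L=\sqrt{2\log(n/d)}$. Near the centre of this interval, polynomials of degree $d$ resolve frequencies up to $d/L=\omega$, which is much larger than $\sqrt d$. The moments therefore act there as a low-pass filter on the empirical measure.

A perturbation of frequency above $\omega$ does not change the mean of the filtered measure, but it does change its sampling noise. The $k$th cumulant of a linear statistic $\sum_iv(X_i)$ involves $v^k$, and $v^k$ has frequencies up to $k\omega$. Hence a frequency between $(k-1)\omega$ and $k\omega$ first appears in the $k$th cumulant. The proof makes this precise by enclosing the moments between two experiments, each consisting of independent blocks of polylogarithmic dimension. The two experiments carry almost the same information.

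Section~\ref{sec:main} states the main theorem and its applications. Section~\ref{sec:prelim} collects notation and standard facts, and Section~\ref{sec:proofs} contains all proofs.

\section{Main Result}\label{sec:main}
All limits are taken as $n\to\infty$. We assume that $d=d_n$ satisfies, for some $\delta\in(0,1)$,
\begin{equation}\label{eq:range}
\frac{\log d}{\log\log n}\to\infty\qquad\text{and}\qquad d\le n^{1-\delta},
\end{equation}
and we define
\[
L\coloneqq\sqrt{2\log(n/d)},\qquad \omega\coloneqq\frac dL,\qquad \theta_k\coloneqq\frac1{\sqrt n}\Big(\frac n\omega\Big)^{(k-1)/2},\quad k\in\N .
\]
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix a level $\alpha\in(0,1)$ and put $z_\alpha\coloneqq\Phi^{-1}(1-\alpha)$. Norms $\|\cdot\|_p$ refer to Lebesgue measure, and $\widehat g(\xi)\coloneqq\int g(x)e^{-i\xi x}\D x$.

A \emph{perturbation} is a measurable function $g$, supported in $[-1,1]$, with $\int g=0$ and $|g|\le\varphi/2$. Write $\E_f$ for the expectation when the observations are i.i.d.\ with density $f$. The power of the best moment test against $\varphi+g$ is
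\[
\Pow(g)\coloneqq\sup\big\{\E_{\varphi+g}[\phi(\bm S_n)]\,:\ \phi\colon\R^d\to[0,1]\text{ Borel},\ \E_\varphi[\phi(\bm S_n)]\le\alpha\big\}.
\]
Let $K_\omega(x,y)\coloneqq\sin(\omega(x-y))/(\pi(x-y))$ be the kernel of the projection onto the frequencies in $[-\omega,\omega]$, and define $\lambda_k(g)\ge0$ by
\begin{equation}\label{eq:lambda}
\lambda_k(g)^2\coloneqq\frac{n^{2-k}}{k!}\iint g(x)g(y)\bigg(\frac{K_\omega(x,y)}{\sqrt{\varphi(x)\varphi(y)}}\bigg)^k\D x\,\D y .
\end{equation}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:range} and fix an integer $k\ge2$. Let $g=g_n$ be perturbations such that
\begin{equation}\label{eq:hyp}
\int_{|\xi|\le(k-1+\delta)\omega}|\widehat g(\xi)|\,\D\xi=o(1/n)\qquad\text{and}\qquad\|g\|_\infty=O\big((1+\lambda_k(g))\,\theta_k\big).
\end{equation}
Then
\[
\Pow(g)=\Phi\big(\lambda_k(g)-z_\alpha\big)+o(1).
\]
\end{theorem}

The first condition in~\eqref{eq:hyp} says that $g$ has essentially no frequencies on the first $k-1$ steps. The second holds whenever $\|g\|_\infty=O(\theta_k)$, and it also admits larger perturbations whose signal $\lambda_k(g)$ is proportional to their size. By Lemma~\ref{lem:kernel}(a) below, $\lambda_k(g)\le C\|g\|_2/\theta_k$. Hence, under the first condition,
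\begin{equation}\label{eq:blind}
\|g\|_\infty=o(\theta_k)\qquad\text{implies}\qquad\Pow(g)\to\alpha .
\end{equation}

\begin{remark}
(I) Theorem~\ref{thm:main} is consistent with the bounds of~\cite{BK1}. The tests that attain the stated power are not based on $\|\bm S_n\|^2$, and they do not use a Gaussian approximation of $\bm S_n$. They first construct a surrogate sample with the observed moments. They then apply a Hermite polynomial of order $k$ to band-limited linear statistics of that sample.

(II) The results concern the information in the exact value of $\bm S_n$, for a simple null hypothesis. We make no claim about the cost of computing the surrogate sample. We also do not treat $d$ of polylogarithmic size, or perturbations of the tails.
\end{remark}

\subsection{Sinusoidal alternatives}
Let $a\not\equiv0$ be an even $C^\infty$ function, supported in $[-1,1]$, with $|a|\le1/2$. For $\theta\in(0,1]$ and $t>0$, consider the perturbation
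\[
g_{\theta,t}(x)\coloneqq\theta\,a(x)\sin(tx)\,\varphi(x).
\]
Let $M_k$ be the centred B-spline of order $k$, that is, the density of a sum of $k$ independent uniform variables on $[-1/2,1/2]$.

\begin{corollary}\label{cor:sine}
Assume that $n^\delta\le d\le n^{1-\delta}$ for some $\delta>0$. Let $\theta=\theta(n)\in(0,1]$, and let $t=t(n)$ satisfy $t/\omega\to\nu\in(k-1,k)$ for some $k\in\N$. Then the following statements hold.

\noindent(a) We have
\[
\Pow(g_{\theta,t})=\Phi\Big(c_{k,\nu}\frac{\theta}{\theta_k}-z_\alpha\Big)+o(1),\qquad\text{where}\quad c_{k,\nu}\coloneqq\bigg(\frac{M_k(\nu/2)}{2\,k!\,\pi^{k-1}}\int a^2\varphi^{2-k}\bigg)^{1/2}>0 .
\]
For $k=1$, this is also the asymptotic power of the best test based on the whole sample.

\noindent(b) If $\theta=1$ and $d=\lfloor n^\beta\rfloor$ with $\beta\in(0,1)$, then $\Pow(g_{1,t})$ tends to $1$ when $\nu<\lceil1/(1-\beta)\rceil$, and to $\alpha$ when $\nu>\lceil1/(1-\beta)\rceil$.
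\end{corollary}

\begin{remark}
The power is not monotone in the sample size. Take $\theta=1$ and $t=\frac32d/\sqrt{2\log d}$, and let $d\to\infty$. For $n=d^2$ we have $\nu=3/2$ and $\theta_2\to0$, so the power tends to $1$. For $n=d^3$ we have $\nu=3/\sqrt2\in(2,3)$ and $\theta_3\to\infty$, so the power against the same alternative tends to $\alpha$.
\end{remark}

\subsection{Minimax testing with $d$ moments}
Fix $s>0$ and $\alpha'\in(\alpha,1)$. Let $\mathcal G_s(\rho)$ be the set of perturbations $g$ with
\[
\frac1{2\pi}\int|\xi|^{2s}|\widehat g(\xi)|^2\D\xi\le1\qquad\text{and}\qquad\|g\|_2\ge\rho .
\]
The \emph{separation radius} $\rho_{n,d}$ is the infimum of those $\rho$ for which a single moment test of level $\alpha$ has power at least $\alpha'$ against $\varphi+g$ for every $g\in\mathcal G_s(\rho)$.

\begin{corollary}\label{cor:minimax}
Assume~\eqref{eq:range}. Then the following statements hold.

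\noindent(a) For every $s>0$,
\[
\rho_{n,d}\asymp\bigg(\frac{\sqrt{2\log(n/d)}}{d}\bigg)^{s}+n^{-2s/(4s+1)} .
\]

\noindent(b) If $s>1/2$ and $\omega=o(n^{2/(4s+1)})$, then $\rho_{n,d}=(1+o(1))\big(\sqrt{2\log(n/d)}/d\big)^s$.
\end{corollary}

The second term in (a) is Ingster's rate for unrestricted tests~\cite{IS}. Thus, for $s>1/4$ and within the range~\eqref{eq:range}, moment tests attain that rate if and only if $d$ is at least of order $n^{2/(4s+1)}\sqrt{\log n}$.

\section{Preliminaries}\label{sec:prelim}
In the proof of Theorem~\ref{thm:main}, we fix $\eps\in(0,\delta/(10k))$, let $n\to\infty$, and finally let $\eps\to0$. Inequalities are asserted for $n$ large enough in terms of $\eps$. The constants $C,c>0$ do not depend on $n$ or $\eps$, whereas the terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eps$. We write $O^*(x)$ for $O(x(\log n)^{O(1)})$, and $\negl$ for a quantity that is $O(n^{-A})$ for every $A$. By~\eqref{eq:range}, both $\omega$ and $n/\omega$ exceed every power of $\log n$.

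\emph{Windows.} By~\cite[Thm~1.3.5]{Hormander}, there is an even $C^\infty$ probability density $\chi$, supported in $[-1,1]$, with $\|\chi^{(j)}\|_\infty\le(Cj^{3/2})^j$ for all $j\ge1$. Consequently $|\widehat\chi(\xi)|\le Ce^{-c|\xi|^{2/3}}$. For an interval $I$ and $h>0$, let $w_{I,h}$ be the convolution of $\1_I$ with $h^{-1}\chi(\cdot/h)$. This function takes values in $[0,1]$, agrees with $\1_I$ at distance at least $h$ from the endpoints of $I$, and satisfies
\begin{equation}\label{eq:window}
\|w_{I,h}^{(j)}\|_\infty\le(Cj^{3/2}/h)^j,\qquad|\widehat{w_{I,h}}(\xi)|\le C|I|e^{-c|h\xi|^{2/3}} .
\end{equation}

\emph{Blocks and trigonometric polynomials.} Put
\[
m\coloneqq\lceil(\log n)^8\rceil,\qquad\tau\coloneqq2\pi m/\omega,\qquad b\coloneqq(1-m^{-1/2})\tau .
\]
A \emph{grid} $\mB$ is a family of adjacent intervals of length $b$, called \emph{blocks}, whose union $J$ satisfies $[-2,2]\subset J\subset[-3,3]$. There are $|J|/b=o(\omega)$ blocks, and all estimates below are uniform over them. For fixed $\nu>0$, let $\mT_\nu$ be the space of real trigonometric polynomials of period $\tau$ and degree at most $\nu m$. Their frequencies are at most $\nu\omega$, and $\dim\mT_\nu=(1+o(1))\nu\omega b/\pi$. For every block $B$ and $v\in\mT_\nu$,
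\begin{equation}\label{eq:trig}
\sup_B|v'|\le\frac{Cm^2}b\sup_B|v|,\qquad\sup_B|v|^2\le\frac{Cm^2}b\int_Bv^2,\qquad\sup_\R|v|\le e^{C\sqrt m}\sup_B|v|,
\end{equation}
where $C$ depends only on an upper bound for $\nu$. The first bound follows from Videnskii's inequality: a $2\pi$-periodic polynomial $v$ of degree $j\ge2$ satisfies $\sup|v'|\le2j^2\sup|v|$ on every interval of length $\pi$. The second follows from the first. The third is the trigonometric Remez inequality: if $|v|\le1$ outside a subset of the period of measure $x\le\pi/2$, then $|v|\le e^{4jx}$ everywhere. Both inequalities can be found in~\cite[Sec.~5.1]{BE}.

\emph{The Green function of an interval.} Let $G(z)\coloneqq\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$; see~\cite{ST}. Let $\Theta$ be uniform on $[0,\pi]$, and let $\mathsf T_j$ be the $j$th Chebyshev polynomial. Then, for $r>0$,
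\begin{equation}\label{eq:green}
\E[\log|z-r\cos\Theta|]=\log\frac r2+G\Big(\frac zr\Big),\qquad|\mathsf T_j(z)|\ge\sinh(jG(z)).
\end{equation}
Moreover, $G(z)=|\im\arcsin z|=|\im z|\,(1+O(|z|^2))$ for $|z|\le1/2$.

\emph{Hermite tensors.} For $\bm Z\sim\mathcal N_r(\bm0,\bm I_r)$ and $\bm s\in\R^r$, put $\bm H_k(\bm s)\coloneqq\E[(\bm s+i\bm Z)^{\otimes k}]$. If $T$ is a symmetric $k$-tensor with Hilbert--Schmidt norm $\|T\|$, then $\langle T,\bm H_k(\bm Z)\rangle$ lies in the $k$th Wiener chaos and has variance $k!\|T\|^2$; see~\cite[Sec.~2.7]{NP}.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:trig}
Let $B$ be a block. Then the following statements hold.

\noindent(a) Fix $\nu,\gamma>0$. If $v\in\mT_\nu$ and $w=w_{I,h}$ with $|I|\le b$ and $h\ge\eps b/2$, then
\[
\int_{|\xi|>(\nu+\gamma)\omega}|\widehat{wv}(\xi)|\,\D\xi\le\negl\sup_B|v| .
\]

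\noindent(b) If $v\in\mT_2$ and $x\in B$ has distance at least $\eps b$ from the endpoints of $B$, then $v(x)^2\le C\omega\int_Bv^2$.

\noindent(c) There is a linear map $\Pi_B$ with values in $\mT_{1+5\eps}$ such that $\sup_B|F-\Pi_BF|=\negl$, uniformly over entire functions $F$ that are real on $\R$ and satisfy
\begin{equation}\label{eq:type}
|F(z)|\le n^{O(1)}e^{(1+3\eps)\omega|\im z|},\qquad\text{for }|z|\le5 .
\end{equation}

\noindent(d) If $v\in\mT_2$, $\sup_Bv-\inf_Bv\ge x>0$, and $q\ge c/b$ is a probability density on $B$, then $|\int_Be^{iv}q|\le1-cm^{-6}\min(1,x^2)$.
\end{lemma}

\begin{proof}
Part (a). By~\eqref{eq:trig}, each of the $O(m)$ Fourier coefficients of $v$ is at most $e^{C\sqrt m}\sup_B|v|$. Since $h\omega\ge\eps m$, the bound~\eqref{eq:window} shows that $\int_{|\xi|>\gamma\omega}|\widehat w|$ is exponentially small in $m^{2/3}$.

Part (b). Take $h=\eps b/2$ and $w=w_{[x-h,x+h],h}$. Then $w(x)=1$, and $w$ vanishes outside $B$. In the bound $|v(x)|\le(2\pi)^{-1}\int|\widehat{wv}|$, the range $|\xi|\le3\omega$ contributes at most $(3\omega/\pi)^{1/2}\|wv\|_2$. The remaining range is controlled by (a) and~\eqref{eq:trig}.

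Part (c). Let $h=(\tau-b)/4$, let $I$ be $B$ extended by $h$ on both sides, and put $w=w_{I,h}$. Then $w=1$ on $B$, and $w$ is supported in an interval of length $\tau$. Let $\Pi_BF$ be the partial Fourier sum of degree $\lfloor(1+5\eps)m\rfloor$ of the periodic extension of $wF$.

Put $j_0=\lceil m^{1/4}\rceil$ and $\omega_1=(1+3\eps)\omega$. For $j\le j_0$, Cauchy's estimate with radius $j/\omega_1$ gives $|F^{(j)}|\le n^{O(1)}\omega_1^j$ on the support of $w$. Since $j_0^{3/2}/h=O(m^{-1/8}\omega)$, we also have $|w^{(j)}|\le(\eps\omega)^j$. By Leibniz's rule, $|(wF)^{(j_0)}|\le n^{O(1)}((1+4\eps)\omega)^{j_0}$. Hence the $l$th Fourier coefficient of $wF$ is at most $n^{O(1)}((1+4\eps)m/|l|)^{j_0}$. As $j_0\ge(\log n)^2$, the sum over $|l|>(1+5\eps)m$ is $\negl$.

Part (d). Let $A=\sup_B|v'|\ge x/b$. Applying~\eqref{eq:trig} to $v'$ gives $A/2\le|v'|\le A$ on a subinterval of length $cb/m^2$. The image of $q$ under $v$ therefore has density at least $c/(bA)$ on an interval of length $cbA/m^2$. In other words, it has a mixture component of weight $cm^{-2}$ that is uniform on an interval of length at least $cxm^{-2}$. The claim follows from $|\sin y|/|y|\le1-c\min(1,y^2)$.
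\end{proof}

For the kernel $K$ of an orthogonal projection in $L^2(\R)$, and with $K^k$ denoting the pointwise power, write
\[
\mQ(K,u)\coloneqq\frac{n^{2-k}}{k!}\iint u(x)u(y)K(x,y)^k\,\D x\,\D y .
\]
Pointwise powers of a positive semidefinite kernel are positive semidefinite, so $\mQ(K,\cdot)^{1/2}$ is a seminorm. Note that $\lambda_k(g)^2=\mQ(K_\omega,g\varphi^{-k/2})$ and $n^{2-k}\omega^{k-1}=\theta_k^{-2}$.

\begin{lemma}\label{lem:kernel}
Let $k\ge2$, let $u$ be supported in $J$, and assume that $K(x,x)\le C\omega$ whenever $u(x)\ne0$.

\noindent(a) We have $\mQ(K,u)\le C\theta_k^{-2}\|u\|_2^2$.

\noindent(b) Assume also that the range of $K$ lies in $L^2(J)$, and that
\begin{equation}\label{eq:trace}
\rank K\le(1+C\eps)\frac{\omega|J|}\pi\qquad\text{and}\qquad\tr(KK_\omega)\ge(1-C\eps)\frac{\omega|J|}\pi .
\end{equation}
Then $|\mQ(K,u)-\mQ(K_\omega,u)|\le C\sqrt\eps\,\theta_k^{-2}\|u\|_\infty^2$.
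\end{lemma}

\begin{proof}
If $u(x)u(y)\ne0$, then $|K(x,y)|\le C\omega$. Also, $\int K(x,y)^2\D y=K(x,x)$. Part (a) now follows from $2|u(x)u(y)|\le u(x)^2+u(y)^2$. For (b), note that
\[
\iint_{J\times J}(K-K_\omega)^2\le\rank K+\frac{\omega|J|}\pi-2\tr(KK_\omega)\le C\eps\omega .
\]
Where $u(x)u(y)\neq0$, we have $|K^k-K_\omega^k|\le C\omega^{k-2}(|K|+|K_\omega|)|K-K_\omega|$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}
Let $\mP$ be the space of real polynomials of degree at most $d$ that vanish at $0$. Observing $\bm S_n$ is the same as observing the linear functional $P\mapsto\sum_iP(X_i)$ on $\mP$. The next lemma shows that $d$ well-placed observations can absorb a small error in this functional. The device of splitting off a smooth component and integrating by parts is standard for limit theorems in total variation (see~\cite{BC}). Estimating Lagrange polynomials through logarithmic potentials is also standard (see~\cite{ST,SU}).

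\begin{lemma}\label{lem:nodes}
There are probability densities $\chi_1,\ldots,\chi_d$ and a family $\mathcal L\subset\mP$ with the following properties.

\noindent(i) $n^{-1}(\log n)^2\sum_j\chi_j=o(1)\varphi$, uniformly on $\R$.

\noindent(ii) The polynomials in $\mathcal L$ satisfy~\eqref{eq:type}, uniformly.

\noindent(iii) Let $Y_j\sim\chi_j$ be independent, and let $\mathsf S_Y$ be the functional $P\mapsto\sum_jP(Y_j)$. Then, for every linear functional $\mathsf e$ on $\mP$,
\[
\dtv(\mathsf S_Y+\mathsf e,\mathsf S_Y)\le Cd^3\sup_{\Lambda\in\mathcal L}|\mathsf e(\Lambda)| .
\]
\end{lemma}

\begin{proof}
Let $R$ be uniform on $[1-2\eps,1-\eps]$ and independent of $\Theta$. Then $R\cos\Theta$ has a bounded density $\sigma$. Let $x_j$ be its $(j-1/2)/d$-quantile, let $I_j$ be the interval of length $1/d$ centred at $Lx_j$, and let $\chi_j$ be $\chi$ rescaled to $I_j$. Since $x_{j+1}-x_j\ge1/(d\|\sigma\|_\infty)$ and $L\to\infty$, these intervals are at least $1/d$ apart. On their union, $\sum_j\chi_j\le Cd$ and $\varphi\ge c(d/n)^{1-\eps}$. Together with $d\le n^{1-\delta}$, this proves (i).

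For $y\in I_1\times\cdots\times I_d$, define
\[
\ell_j^y(z)\coloneqq\prod_{l\ne j}\frac{z-y_l}{y_j-y_l},\qquad\Lambda_j^y(z)\coloneqq\int_0^z\ell_j^y,
\]
and let $\mathcal L$ consist of all the $\Lambda_j^y$. The counting function of the points $y_l/L$ differs from $d$ times the distribution function of $\sigma$ by at most $2$. For $|z|\le1$, the function $x\mapsto\log\max(|z-x|,1/n)$ has supremum norm and total variation $O(\log n)$ on $[-1,1]$. Put $V(z)\coloneqq\E[\log|z-R\cos\Theta|]$. Integration by parts and the boundedness of $\sigma$ give
\[
\sum_{l\ne j}\log\max\big(|z-y_l/L|,1/n\big)=d\,V(z)+O(\log n).
\]
At $z=y_j/L$ the truncation has no effect, since $dL\le n$. By~\eqref{eq:green}, $V(z)=\E[\log(R/2)]+\E[G(z/R)]$, where $G\ge0$. Hence, for $|z|\le5$,
\[
\log|\ell_j^y(z)|\le d\,\E\big[G(z/(LR))\big]+O(\log n)\le(1+3\eps)\omega|\im z|+O(\log n).
\]
Integrating along the segment from $0$ to $z$ proves (ii).

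By Lagrange interpolation, $P=\sum_jP'(y_j)\Lambda_j^y$ for all $P\in\mP$. Thus $\mathsf e=\sum_jA_j(y)\,\partial_{y_j}\mathsf S_y$, where $A_j(y)\coloneqq\mathsf e(\Lambda_j^y)$. Only the denominator of $\ell_j^y$ depends on $y_j$, so
\[
|\partial_{y_j}A_j|=|A_j|\,\Big|\sum_{l\ne j}(y_j-y_l)^{-1}\Big|\le d^2|A_j| .
\]
For a smooth function $F$ with $|F|\le1$, integration by parts yields
\[
\frac{\D}{\D x}\E[F(\mathsf S_Y+x\mathsf e)]=-\sum_{j=1}^d\int F(\mathsf S_y+x\mathsf e)\,\partial_{y_j}\Big(A_j(y)\prod_l\chi_l(y_l)\Big)\D y .
\]
Since $\|\chi_j'\|_1\le Cd$, the right-hand side is at most $Cd^3\sup_{j,y}|A_j(y)|$ in absolute value. Integrating over $x\in[0,1]$ proves (iii).
\end{proof}

The ensuing lemma is the main step. Its second step uses the contour shift of the saddlepoint method~\cite{Daniels}.

\begin{lemma}\label{lem:upper}
Let $k\ge2$ and let $\mB$ be a grid. Let $p_0$ and $p_1=p_0+u$ be probability densities that lie between $\varphi/3$ and $2\varphi$ and agree outside $J$. Assume that $\|u\|_\infty\le C\theta_k$, that $u$ vanishes within distance $\eps b$ of the endpoints of the blocks, and that, for every block $B$,
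\begin{equation}\label{eq:orth}
\int_Bu=0,\qquad\Big|\int_Buv\Big|\le\negl\sup_B|v|\quad\text{for all }v\in\mT_{(k-1)(1+5\eps)} .
\end{equation}
Put $p\coloneqq p_0-n^{-1}(\log n)^2\sum_j\chi_j$. Let $K^+$ be the projection onto the span of the functions $\sqrt p\,v\1_B$, where $B\in\mB$, $v\in\mT_{1+5\eps}$ and $\int_Bvp=0$. Define $\lambda_+\coloneqq\mQ(K^+,up^{-k/2})^{1/2}$.

Then $\lambda_+\le C\|u\|_2/\theta_k$. Every moment test of level $\alpha$ under $p_0$ has power at most $\Phi(\lambda_+-z_\alpha)+o(1)$ under $p_1$. Moreover, the laws of $\bm S_n$ under $p_0$ and $p_1$ are within $\lambda_++o(1)$ of each other in total variation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nodes}(i), $p=(1+o(1))p_0$ uniformly. Lemma~\ref{lem:trig}(b) therefore gives $K^+(x,x)\le C\omega$ whenever $u(x)\ne0$, and the first claim follows from Lemma~\ref{lem:kernel}(a).

\smallskip
\noindent\underline{Step 1: reduction to independent blocks.}
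Generate each observation by first drawing a label, as follows.
\begin{itemize}
\item Each label $j\in\{1,\ldots,d\}$ has probability $(\log n)^2/n$. The observation then has density $\chi_j$.
\item Each label $B\in\mB$ has probability $\pi_B\coloneqq\int_Bp$. The observation then has density $q_0\coloneqq p\1_B/\pi_B$ under $p_0$, and $q_1\coloneqq(p+u)\1_B/\pi_B$ under $p_1$.
\item Otherwise, the observation has density proportional to $p\1_{\R\setminus J}$.
\end{itemize}
The labels have the same law under both hypotheses. With probability tending to one, every label $j$ occurs, and each label $B$ occurs $N_B=(1+o(1))n\pi_B\asymp nm/\omega$ times, uniformly in $B$, by Chernoff's bound. We condition on such labels, and let $Y_j$ be the first observation with label $j$.

Let $\bm\psi_B$ be the vector formed by an orthonormal basis, in $L^2(q_0)$, of the centred elements of $\mT_{1+5\eps}$. Its dimension $r$ is at most $4m$, and $\sup_B|\bm\psi_B|\le Cm$ by~\eqref{eq:trig}. Put $\eta\coloneqq e^{-m}$, take independent standard Gaussian vectors $\bm Z_B$, and define
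\[
\bm W_B\coloneqq\frac1{\sqrt{N_B}}\sum_{i\text{ labelled }B}\bm\psi_B(X_i)+\eta\bm Z_B .
\]
For $P\in\mP$, write $\Pi_BP=c_B(P)+\bm c_B(P)\cdot\bm\psi_B$. In the functional $P\mapsto\sum_iP(X_i)$, replace the terms labelled $B$ by
\[
N_Bc_B(P)+\sqrt{N_B}\,\bm c_B(P)\cdot\bm W_B,
\]
for every $B$. This changes the functional by a random $\mathsf e$ that is independent of $(Y_j)$. By Lemma~\ref{lem:nodes}(ii) and Lemma~\ref{lem:trig}(c), every $\Lambda\in\mathcal L$ satisfies $\sup_B|\Lambda-\Pi_B\Lambda|=\negl$ and $|\bm c_B(\Lambda)|\le n^{O(1)}$. Hence $\E[\sup_{\Lambda\in\mathcal L}|\mathsf e(\Lambda)|]=\negl$. By Lemma~\ref{lem:nodes}(iii), the replacement changes the law of the functional by $o(1)$ in total variation, under both hypotheses.

The modified functional can be simulated from the labels and $(\bm W_B)_{B\in\mB}$ without knowing the hypothesis. It thus suffices to prove the remaining claims for tests based on the labels and $(\bm W_B)_{B\in\mB}$.

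\smallskip
\noindent\underline{Step 2: the likelihood ratio of one block.}
We drop the index $B$. Define
\[
T\coloneqq N^{1-k/2}\int\bm\psi^{\otimes k}(q_1-q_0),\qquad\varrho\coloneqq N^{-1/2}+\omega^{-1/2} .
\]
We have $N^{1-k/2}\|q_1-q_0\|_1\le C(n/\omega)^{1-k/2}\theta_k=C\omega^{-1/2}$, and so $\|T\|=O^*(\omega^{-1/2})$. For $\iota\in\{0,1\}$, let $f_\iota$ be the density of $\bm W$ under $p_\iota$, and put $\Psi_\iota(\bm z)\coloneqq\int e^{\bm z\cdot\bm\psi/\sqrt N}q_\iota$. Fourier inversion, applied to the exponentially tilted density, gives
\begin{equation}\label{eq:inversion}
f_\iota(\bm s)=(2\pi)^{-r}\int_{\R^r}\Psi_\iota(\bm z)^N\,e^{\eta^2\bm z\cdot\bm z/2-\bm z\cdot\bm s}\,\D\bm\xi,\qquad\bm z\coloneqq\bm s+i\bm\xi .
\end{equation}
Let $|\bm s|\le m$, and consider first $|\bm\xi|\le m^5$. By~\eqref{eq:orth}, the terms of order less than $k$ in the Taylor series of $\Psi_1-\Psi_0$ are $\negl$. Therefore
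\[
\Psi_0(\bm z)=1+\frac{\bm z\cdot\bm z}{2N}+O^*(N^{-3/2}),\qquad N\big(\Psi_1(\bm z)-\Psi_0(\bm z)\big)=\frac{\langle T,\bm z^{\otimes k}\rangle}{k!}+O^*\big((\omega N)^{-1/2}\big),
\]
and consequently
\begin{equation}\label{eq:powers}
\Psi_0^N=e^{\bm z\cdot\bm z/2}\big(1+O^*(\varrho)\big),\qquad\Psi_1^N-\Psi_0^N=e^{\bm z\cdot\bm z/2}\bigg(\frac{\langle T,\bm z^{\otimes k}\rangle}{k!}+O^*(\omega^{-1/2}\varrho)\bigg).
\end{equation}

Next consider $|\bm\xi|>m^5$. The function $\bm\xi\cdot\bm\psi/\sqrt N$ has standard deviation $|\bm\xi|/\sqrt N$ under $q_0$, and the probability density proportional to $e^{\bm s\cdot\bm\psi/\sqrt N}q_\iota$ is at least $c/b$ on $B$. Lemma~\ref{lem:trig}(d) gives $|\Psi_\iota(\bm z)|^N\le e^{-cm^4}\Psi_\iota(\bm s)^N$. By~\eqref{eq:powers} with $\bm\xi=\bm0$, this range contributes at most $Ce^{-cm^4}\eta^{-r}$ to~\eqref{eq:inversion}. Let $\varphi_r$ be the standard Gaussian density on $\R^r$. Since $\eta^{-r}\le e^{4m^2}$ and $\varphi_r(\bm s)\ge e^{-m^2}$, the contribution is $\negl\varphi_r(\bm s)$.

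Finally, $(2\pi)^{-r}e^{\bm z\cdot\bm z/2-\bm z\cdot\bm s}=\varphi_r(\bm s)\varphi_r(\bm\xi)$. Inserting~\eqref{eq:powers} into~\eqref{eq:inversion}, we obtain, uniformly for $|\bm s|\le m$,
\begin{equation}\label{eq:local}
f_0(\bm s)=\varphi_r(\bm s)\big(1+O^*(\varrho)\big),\qquad\frac{f_1(\bm s)}{f_0(\bm s)}=1+\frac{\langle T,\bm H_k(\bm s)\rangle}{k!}+O^*(\omega^{-1/2}\varrho).
\end{equation}

\smallskip
\noindent\underline{Step 3: the product over the blocks.}
By Bernstein's inequality, applied to each coordinate, $\p(|\bm W_B|>m)=\negl$ under both hypotheses. Put $D_B\coloneqq(f_1/f_0-1)(\bm W_B)\1_{\{|\bm W_B|\le m\}}$. These variables are independent. Under $p_0$, the tail bound and~\eqref{eq:local} give
\[
\E[D_B]=\negl,\qquad|D_B|=O^*(\omega^{-1/2}),\qquad\E[D_B^2]=\|T_B\|^2/k!+o(1/\omega).
\]
For $x,y\in B$, we have $\bm\psi_B(x)\cdot\bm\psi_B(y)=\pi_BK^+(x,y)/\sqrt{p(x)p(y)}$. Since $N_B=(1+o(1))n\pi_B$, it follows that $\sum_B\|T_B\|^2/k!=(1+o(1))\lambda_+^2$.

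Consider any subsequence along which $\lambda_+$ has a limit $\lambda_*$. By Lindeberg's theorem, the log-likelihood ratio converges in law under $p_0$ to $\mathcal N(-\lambda_*^2/2,\lambda_*^2)$. Indeed, it equals $\sum_B\log(1+D_B)$ with probability tending to one. Le Cam's first lemma~\cite[Lem.~6.4]{vdV} and the Neyman--Pearson lemma now show that the optimal power tends to $\Phi(\lambda_*-z_\alpha)$, and that the total variation distance tends to $2\Phi(\lambda_*/2)-1\le\lambda_*$.
\end{proof}

We now fix notation for both halves of the proof of Theorem~\ref{thm:main}. Write $\lambda\coloneqq\lambda_k(g)$. By passing to subsequences, we may assume that $\lambda$ converges in $[0,\infty]$. Let $g^\circ$ be obtained from $g$ by setting $\widehat g$ to zero on $|\xi|\le(k-1+\delta)\omega$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:gcirc}
\|g-g^\circ\|_\infty=o(1/n),\qquad\|g^\circ\|_\infty\le C(1+\lambda)\theta_k,\qquad|\widehat{g^\circ}|\le1 .
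\end{equation}
Let $\mB$ be a grid with endpoints in $b\mathbb Z$, and let $\mB'$ be a grid with endpoints in $b(\mathbb Z+1/2)$. Cut $\R$ at all points at distance $2\eps b$ from $b\mathbb Z$. This produces \emph{long} intervals, of length $(1-4\eps)b$, and \emph{short} intervals, of length $4\eps b$. The windows $w_I\coloneqq w_{I,\eps b}$ of these intervals sum to one. Each block of $\mB$ carries one long window, and each block of $\mB'$ carries one short window. In both cases, the window vanishes within distance $\eps b$ of the endpoints of the block.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
There is nothing to prove if $\lambda\to\infty$, so assume that $\lambda$ is bounded. For each window whose support meets $[-1,1]$, choose $c_I$ such that $w_I(g^\circ-c_I)$ has integral zero. Let $u_1$ be the sum of these functions over the long windows, and let $u_2$ be the sum over the short ones. Since $(k-1)(1+5\eps)<k-1+\delta/2$, Parseval's identity and Lemma~\ref{lem:trig}(a) show that $c_I=\negl$. They also show that~\eqref{eq:orth} holds for $u_1$ on $\mB$ and for $u_2$ on $\mB'$. Moreover, by~\eqref{eq:gcirc},
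\[
\|g-u_1-u_2\|_\infty=o(1/n),\qquad\|u_1\|_\infty+\|u_2\|_\infty\le C\theta_k,\qquad\|u_2\|_2\le C\sqrt\eps\,\theta_k,
\]
and both $\varphi+u_1$ and $\varphi+u_1+u_2$ lie between $\varphi/3$ and $2\varphi$.

The laws of the sample under $\varphi+g$ and $\varphi+u_1+u_2$ differ by $o(1)$ in total variation. Apply Lemma~\ref{lem:upper} on $\mB'$, with $p_0=\varphi+u_1$ and $u=u_2$. It shows that removing $u_2$ changes the law of $\bm S_n$ by at most $C\sqrt\eps+o(1)$. Apply the lemma again on $\mB$, with $p_0=\varphi$ and $u=u_1$. Together, these give
\begin{equation}\label{eq:almost}
\Pow(g)\le\Phi(\lambda_+-z_\alpha)+C\sqrt\eps+o(1),\qquad\lambda_+^2=\mQ(K^+,u_1p^{-k/2}).
\end{equation}

We check~\eqref{eq:trace} for this $K^+$. The rank bound follows from the dimension of $\mT_{1+5\eps}$. Let $\widetilde K$ be the projection defined like $K^+$, but without the constraints $\int_Bvp=0$. On each block, $p$ is constant up to a factor $1+o(1)$. By Lemma~\ref{lem:trig}(c), the functions $\cos(\xi x)\1_J$ and $\sin(\xi x)\1_J$ are therefore within $o(1)$ of the range of $\widetilde K$, uniformly for $|\xi|\le\omega$. Hence
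\[
\tr(\widetilde KK_\omega)=\frac1{2\pi}\int_{-\omega}^\omega\big\|\widetilde K(e^{i\xi\cdot}\1_J)\big\|_2^2\,\D\xi=(1-o(1))\frac{\omega|J|}\pi .
\]
Removing one dimension per block lowers this trace by at most $|J|/b=o(\omega)$, so~\eqref{eq:trace} holds.

Lemma~\ref{lem:kernel}(b) now gives $\lambda_+^2\le\mQ(K_\omega,u_1p^{-k/2})+C\sqrt\eps$. Since $\|u_1p^{-k/2}-g\varphi^{-k/2}\|_2\le C\sqrt\eps\,\theta_k$, Lemma~\ref{lem:kernel}(a) yields $\lambda_+\le\lambda+C\eps^{1/4}$. Insert this into~\eqref{eq:almost} and let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}
We first show that the moments determine compactly supported linear statistics with frequencies below $\omega$.

\begin{lemma}\label{lem:surrogate}
Assume~\eqref{eq:range} and fix $\eps\in(0,1/2)$. There is a Borel function $(X_1^*,\ldots,X_n^*)$ of $\bm S_n$ with the following property. With probability tending to one under $\varphi+g$, uniformly over perturbations $g$, every smooth function $F$ supported in $[-3,3]$ satisfies
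\[
\Big|\sum_{i=1}^nF(X_i)-\sum_{i=1}^nF(X_i^*)\Big|\le\negl\|F\|_\infty+n\int_{|\xi|>(1-\eps)\omega}|\widehat F(\xi)|\,\D\xi .
\]
\end{lemma}

\begin{proof}
Put $L_1\coloneqq(1+\eps/4)L$. Let $\mathcal E$ be the compact set of points in $[-n,n]^n$ with at most $\omega/\log n$ coordinates outside $[-L_1,L_1]$. The expected number of observations outside this interval is at most $ne^{-L_1^2/2}\le dn^{-\eps\delta/2}$. Hence the sample lies in $\mathcal E$ with probability tending to one. Let $X^*$ be the lexicographically smallest point of $\mathcal E$ with the observed first $d$ moments, and put $X^*=\bm0$ if there is none.

Assume that the sample lies in $\mathcal E$. The signed measure $\mu\coloneqq\sum_i(\delta_{X_i}-\delta_{X_i^*})$ annihilates all polynomials of degree at most $d$. Let $x_1,\ldots,x_l$ be its atoms outside $[-L_1,L_1]$, so that $l=o(\omega)$, and define
\[
Q(z)\coloneqq\mathsf T_{d-l}(z/L_1)\prod_{j=1}^l(1-z/x_j),\qquad\mathcal C(z)\coloneqq\int\frac{\mu(\D x)}{z-x} .
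\]
Since $(Q(z)-Q(x))/(z-x)$ is a polynomial in $x$ of degree less than $d$, we have $Q(z)\mathcal C(z)=\int Q(x)(z-x)^{-1}\mu(\D x)$. On the support of $\mu$, $|Q|\le2^l$. Bounding $|Q(z)|$ from below by~\eqref{eq:green}, we get
\begin{equation}\label{eq:cauchy}
|\mathcal C(z)|\le\frac{2n\,4^l}{|\im z|\,\sinh((1-\eps/2)\omega|\im z|)},\qquad\text{for }|z|\le8 .
\end{equation}

Put $\kappa\coloneqq\eps\omega/4$ and $\zeta(z)\coloneqq\sqrt{\kappa/\pi}\int_{-4}^4e^{-\kappa(z-x)^2}\D x$. Then $|\zeta(x+iy)|\le e^{\kappa y^2}\zeta(x)$ and $0\le\zeta\le1$ on $\R$. Moreover, $1-\zeta\le e^{-\kappa}$ on $[-3,3]$, and $\zeta(x)\le e^{-4\kappa}$ for $|x|\ge6$. Choose $x_0\in[6,7]$ such that $\pm x_0$ are at distance at least $1/(5n)$ from the atoms of $\mu$. Let $\Gamma$ be the boundary of the rectangle $[-x_0,x_0]\times[-1,1]$. For $|\xi|\le(1-\eps)\omega$, Cauchy's formula gives
\[
\int e^{i\xi x}\zeta(x)\mu(\D x)=\frac1{2\pi i}\oint_\Gamma e^{i\xi z}\zeta(z)\mathcal C(z)\,\D z+O(ne^{-4\kappa}).
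\]
On the horizontal sides, the integrand is at most $Cn4^le^{-\kappa}$ by~\eqref{eq:cauchy}. On the vertical sides, $|\zeta|\le e^{-3\kappa}$ and $|e^{i\xi z}\mathcal C(z)|\le Cn^24^l$. The last bound follows from~\eqref{eq:cauchy} when $|\im z|\ge1/\omega$, and from the choice of $x_0$ otherwise. Since $l+\log n=o(\kappa)$, the left-hand side is $\negl$.

Now write $\int F\,\D\mu=\int F\zeta\,\D\mu+\negl\|F\|_\infty$ and apply Fourier inversion to $F$. For $|\xi|>(1-\eps)\omega$, use the trivial bound $|\int e^{i\xi x}\zeta\,\D\mu|\le2n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $\Pow(g)\ge\alpha$, we may assume that $\lim\lambda>0$.

\smallskip
\noindent\underline{Step 1: the test statistic.}
Let $B\in\mB$, let $w$ be its long window, and let $\widetilde B\supset B$ be an interval of length $\tau$. Equip $\mT_{1-2\eps}$ with the norm of $L^2(\widetilde B)$. The quadratic form $v\mapsto\int_{\widetilde B}(1-w^2)v^2$ has trace at most $7\eps\dim\mT_{1-2\eps}$. Let $V_B$ be the space of products $wv$, where $v$ ranges over the span of the eigenvectors with eigenvalue at most $1/2$. Then
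\[
(1-C\eps)\frac{\omega b}\pi\le\dim V_B\le\frac{\omega b}\pi,\qquad\sup_\R|v|^2\le C\omega\int_{\widetilde B}v^2\le C\omega\|wv\|_2^2 .
\]
By Lemma~\ref{lem:trig}(a), every $F\in V_B$ satisfies
\begin{equation}\label{eq:band}
\int_{|\xi|>(1-\eps)\omega}|\widehat F(\xi)|\,\D\xi\le\negl\|F\|_2 .
\end{equation}

Let $K^-$ be the projection onto $\bigoplus_B\sqrt\varphi\,V_B$, so that $K^-(x,x)\le C\omega$ for all $x$. A unit vector of $\sqrt\varphi\,V_B$ is within $o(1)$ of a unit vector of $V_B$. Thus~\eqref{eq:band} gives $\tr(K^-K_\omega)=(1-o(1))\rank K^-$, and~\eqref{eq:trace} holds. By Lemma~\ref{lem:kernel} and~\eqref{eq:gcirc},
\begin{equation}\label{eq:lminus}
\lambda_-^2\coloneqq\mQ(K^-,g^\circ\varphi^{-k/2}\1_J)\qquad\text{satisfies}\qquad|\lambda_-^2-\lambda^2|\le C\sqrt\eps\,(1+\lambda)^2 .
\end{equation}
We take $\eps$ so small that $\lambda_-\ge\lambda/2$.

Let $\bm\psi_B$ now denote the vector formed by an orthonormal basis of $V_B$ in $L^2(n\varphi(x)\D x)$. Then $|\bm\psi_B|^2\le C\omega/n$. Define
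\[
\bm W_B\coloneqq\sum_i\bm\psi_B(X_i)-n\int\bm\psi_B\varphi,\qquad T_B\coloneqq n\int\bm\psi_B^{\otimes k}g^\circ,\qquad U_B\coloneqq\frac{\langle T_B,\bm H_k(\bm W_B)\rangle}{k!},
\]
and put $U\coloneqq\sum_BU_B$. We have $\sum_B\|T_B\|^2/k!=\lambda_-^2$, and $\|T_B\|^2\le Cb(1+\lambda)^2$ by Lemma~\ref{lem:kernel}(a).

Let $U^*$ be the same statistic, computed from the surrogate sample of Lemma~\ref{lem:surrogate}. It is a function of $\bm S_n$. Now $U$ is a polynomial of degree $k$ in the $\bm W_B$, and its coefficients and arguments are bounded by $n^{O(1)}$. Hence~\eqref{eq:band} and Lemma~\ref{lem:surrogate} give $U^*-U\to0$ in probability under both hypotheses. It therefore suffices to study $U$, which depends only on the observations in $J$.

\smallskip
\noindent\underline{Step 2: Poisson samples.}
Replace the observations in $J$ by a Poisson process with intensity $n\varphi$ or $n(\varphi+g^\circ)$, and write $\E_0$ and $\E_1$ for the two expectations. By~\eqref{eq:gcirc}, the second process is within $o(1)$ in total variation of the one with intensity $n(\varphi+g)$. The blocks are now independent.

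The $j$th cumulant tensors of $\bm W_B$ under the two laws differ by $n\int\bm\psi_B^{\otimes j}g^\circ$. For $j=k$, this is $T_B$. For $j<k$, it is $\negl$ by Parseval's identity. Indeed, by~\eqref{eq:band}, the Fourier transform of a product of $j$ coordinates of $\bm\psi_B$ has $L^1$-mass $\negl$ outside $[-j\omega,j\omega]$. Up to errors $\negl$, the moment tensors of order less than $k$ therefore agree, and those of order $k$ differ by $T_B$. Hence
\begin{equation}\label{eq:shift}
\E_1[U]-\E_0[U]=\lambda_-^2+o(1).
\end{equation}

Let $N_B$ be the number of points in $B$. Under either law, put $\widetilde N_B\coloneqq(N_B-\E[N_B])/\sqrt{nb}$. The mean of $(\bm W_B,\widetilde N_B)$ is $\negl$, and its joint cumulants of any fixed order at least $3$ are $O(\sqrt{\omega/n})$. Its mixed moments of order at most $4k$ are therefore within $O(\sqrt{\omega/n})$ of those of the centred Gaussian vector with the same covariance. There are only $O^*(1)$ such moments.

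The covariance of $\bm W_B$ is the identity up to $\negl$, except under $\E_1$ when $k=2$. In that case it is $\bm I+T_B$, and $T_B$ has operator norm at most $C\|g^\circ\|_\infty$. This norm is always bounded, and it is $o(1)$ if $\lambda$ is bounded. In the Gaussian model, $U_B$ is uncorrelated with $\widetilde N_B$. This follows from the orthogonality of the chaoses if $k\ge3$ (up to the error $\negl$ in the covariance), and from parity if $k=2$. Consequently, $\var(U_B)\le C\|T_B\|^2$ under both laws. If $\lambda$ is bounded, then under both laws we also have
\begin{equation}\label{eq:moments}
\var(U_B)=(1+o(1))\frac{\|T_B\|^2}{k!},\qquad\E[U_B^4]=O^*(\|T_B\|^4),\qquad\cov(U_B,\widetilde N_B)=o(\|T_B\|).
\end{equation}

\smallskip
\noindent\underline{Step 3: fixed sample size.}
Let $N\coloneqq\sum_BN_B$ and $\pi_J\coloneqq\int_J\varphi$, and note that $\pi_J$ is bounded away from $1$. Under both $\varphi$ and $\varphi+g$, the configuration in $J$ of a sample of size $n$ has a density with respect to the corresponding Poisson process. By the local limit theorem for the Poisson law, this density equals
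\begin{equation}\label{eq:depoisson}
\frac{\p(\mathrm{Poi}(n(1-\pi_J))=n-N)}{\p(\mathrm{Poi}(n)=n)}=\frac1{\sqrt{1-\pi_J}}\exp\bigg(-\frac{(N-n\pi_J)^2}{2n(1-\pi_J)}\bigg)+o(1),
\end{equation}
uniformly in the value of $N$. In particular, it is bounded.

Suppose that $\lambda\to\infty$, and reject when $U-\E_0[U]>\lambda_-^2/2$. By~\eqref{eq:shift} and Chebyshev's inequality, both error probabilities tend to zero for Poisson samples. By~\eqref{eq:depoisson}, they also do so for samples of size $n$, and the same holds for $U^*$.

Suppose that $\lambda$ is bounded. Then $\sum_B\|T_B\|^4=O^*(1/\omega)$. By~\eqref{eq:moments} and Lyapunov's theorem, $(U-\E_\iota[U])/\lambda_-$ is asymptotically standard normal under $\E_\iota$, for $\iota\in\{0,1\}$, and it is asymptotically independent of $(N-n\pi_J)/\sqrt n$. By~\eqref{eq:depoisson}, it has the same limit for samples of size $n$. Reject when $U^*-\E_0[U]>z_\alpha\lambda_-$. By~\eqref{eq:shift}, this moment test has size $\alpha+o(1)$ and power $\Phi(\lambda_--z_\alpha)+o(1)$. Multiplying the test function by a factor $1-o(1)$ makes its size at most $\alpha$. Finally, use~\eqref{eq:lminus} and let $\eps\to0$.
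\end{proof}

\subsection{Proofs of the corollaries from Section~\ref{sec:main}}

\begin{proof}[Proof of Corollary~\ref{cor:sine}]
Part (a). Suppose first that $k\ge2$. Decreasing $\delta$ if necessary, we may assume that $k-1+2\delta<\nu$. The transform $\widehat{a\varphi}$ decays faster than any power, and $\omega\ge n^{\delta/2}$. Hence the first condition in~\eqref{eq:hyp} holds. The Fourier transform of $(\sin(\omega x)/(\pi x))^k$ is $(\omega/\pi)^{k-1}M_k(\xi/(2\omega))$. With $u(x)\coloneqq a(x)\varphi(x)^{1-k/2}\sin(tx)$, this gives
\[
\lambda_k(g_{\theta,t})^2=\frac{(\theta/\theta_k)^2}{k!\,\pi^{k-1}}\cdot\frac1{2\pi}\int|\widehat u(\xi)|^2M_k\Big(\frac\xi{2\omega}\Big)\D\xi=(1+o(1))\,c_{k,\nu}^2\Big(\frac\theta{\theta_k}\Big)^2 .
\]
Here we used that $|\widehat u|^2$ concentrates near $\pm t$, that $M_k$ is even and continuous, and that $\|u\|_2^2\to\frac12\int a^2\varphi^{2-k}$. Since $\nu<k$, we have $c_{k,\nu}>0$. Thus the second condition in~\eqref{eq:hyp} also holds, and Theorem~\ref{thm:main} applies.

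Suppose now that $k=1$. Put $F(x)\coloneqq a(x)\sin(tx)$ and $W\coloneqq n^{-1/2}\sum_iF(X_i)$, and note that $\int F^2\varphi\to c_{1,\nu}^2$. If $\theta\sqrt n$ is bounded, then the log-likelihood ratio of the whole sample is $\theta\sqrt n\,W-n\theta^2c_{1,\nu}^2/2+o_\p(1)$. The test that rejects for large $W$ is then asymptotically optimal among all tests, and it has the stated power. If $\theta\sqrt n\to\infty$, then its power tends to one by Chebyshev's inequality. By Lemma~\ref{lem:surrogate} with $\eps<1-\nu$, the statistic $W$ differs from a function of $\bm S_n$ by $o_\p(1)$ under both hypotheses.

Part (b). We have $\theta_k^2\asymp n^{(k-1)(1-\beta)-1}(\log n)^{(k-1)/2}$. This tends to $0$ if $k-1<1/(1-\beta)$, that is, if $k\le\lceil1/(1-\beta)\rceil$. Otherwise it tends to $\infty$. Now apply (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
\underline{Upper bounds.} Fix $\eps\in(0,1/4)$. Put $\omega_0\coloneqq\min((1-2\eps)\omega,n^{2/(4s+1)})$ and $w\coloneqq w_{[-2,2],1}$. Define
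\[
A(x)\coloneqq w(x)K_{\omega_0}(x,\cdot)-K_{\omega_0}(w\varphi)\in L^2(\R),\qquad U\coloneqq\frac1{n(n-1)}\sum_{i\ne j}\langle A(X_i),A(X_j)\rangle .
\]
Under $\varphi+g$, the mean of $A(X_1)$ is $K_{\omega_0}g$, and its covariance operator has norm at most $1$ and trace at most $\omega_0$. Hoeffding's variance formula gives
\[
\E[U]=\|K_{\omega_0}g\|_2^2,\qquad\var(U)\le C\big(\E[U]/n+\omega_0/n^2\big).
\]
For $g\in\mathcal G_s(\rho)$, we have $\E[U]\ge\rho^2-\omega_0^{-2s}$.

The statistic $U$ is a quadratic expression in $\sum_jw(X_j)^2$ and the sums $\sum_jw(X_j)e^{i\xi X_j}$ with $|\xi|\le\omega_0$. Let $U^*$ be its value on the surrogate sample. By~\eqref{eq:window} and Lemma~\ref{lem:surrogate}, $U^*-U=\negl$ with probability tending to one, uniformly in $g$. Reject when $U^*$ exceeds a large constant times $\sqrt{\omega_0}/n$. Chebyshev's inequality then gives
\[
\rho_{n,d}^2\le\omega_0^{-2s}+C\sqrt{\omega_0}/n .
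\]
The second term is always $O(\omega_0^{-2s})$, and it is $o(\omega_0^{-2s})$ under the assumption in (b). Since $\eps$ is arbitrary, both upper bounds follow.

\smallskip
\noindent\underline{Lower bounds.} Fix $k\ge2$ and $\nu>k-1$, and put $t=\nu\omega$. Let $g$ be the multiple of $\chi(x)\sin(tx)$ with $\|g\|_2=(1-\eps)t^{-s}$. For large $n$, it belongs to $\mathcal G_s((1-\eps)t^{-s})$. By the decay of $\widehat\chi$, it satisfies the first condition in~\eqref{eq:hyp} once $\delta$ is small enough. By~\eqref{eq:blind},
\[
\rho_{n,d}\ge(1-\eps)(\nu\omega)^{-s}\quad\text{for large }n,\qquad\text{provided that }\omega^{-s}=o(\theta_k).
\]
If $s>1/2$, take $k=2$ and $\nu=1+\eps$. This completes the proof of (b). For general $s$, take $\nu=k$ with $k\ge1+1/\delta$, so that $\theta_k\ge1$. This gives $\rho_{n,d}\ge c\,\omega^{-s}$.

The remaining bound is Ingster's (see~\cite{IS}), and we recall the argument. Let $M\coloneqq\lceil n^{2/(4s+1)}\rceil$, and let
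\[
g(x)\coloneqq c_0M^{-s}\sum_{|j|\le M/4}\pm\chi'(Mx-2j),
\]
with independent uniform signs. The summands have disjoint supports. By interpolation between integer orders, the Sobolev seminorm of $g$ is at most $Cc_0$. Thus $g\in\mathcal G_s(cc_0M^{-s})$ if $c_0$ is small. The likelihood ratio of the resulting mixture of sample laws has second moment at most $\cosh(Cc_0^2nM^{-2s-1})^M\le e^{Cc_0^4}$ under the null hypothesis. For small $c_0$, no test of level $\alpha$ therefore has power $\alpha'$ against all choices of signs. Hence $\rho_{n,d}\ge cn^{-2s/(4s+1)}$, which completes the proof of (a).
\end{proof}

\end{document}
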